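# Adaptive and outlier-robust convergence rates for the iteratively regularized Landweber iteration in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteratively regularized Landweber iteration with a $q$-convex penalty and an arbitrary Banach data space. We assume a tangential cone condition, or a weaker nonlinearity condition together with a smallness assumption. A single parameter choice, which uses the noise level but not the source condition, then attains the rate associated with any concave variational source condition. For finitely smoothing operators, median filtering of the residual yields rates under outliers of arbitrary size, which may fill any fixed fraction below one half of each cell of a fine grid. These rates are minimax optimal for an elliptic coefficient problem, and the error decay per step is sharp in the worst case.

**Keywords:** regularization, nonlinear inverse problems, Banach space, Landweber iteration, impulsive noise

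One reason for posing an inverse problem in Banach spaces is that the data may contain gross errors. An estimate in terms of the norm of the noise says little in this situation, because outliers can make that norm arbitrarily large.

A model problem is the recovery of the coefficient $c\ge0$ in
$$-\Delta u+cu=f\ \text{ in }\Omega=(0,1)^d,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$
$d\le 3$, from measurements of $u$ that are meaningless on an unknown subset of $\Omega$. With this example in mind we study ill-posed equations
$$F(x)=y, \tag{2}$$
where $F:\mathcal D(F)\subseteq X\to Y$ acts between real Banach spaces and a solution $x^\dagger$ exists. The usual noise model
$$\|y-y^\delta\|\le\delta \tag{3}$$
will be a special case of ours.

The iteratively regularized Landweber iteration is due to Scherzer [20]. Kaltenbacher [14] proved that in Banach spaces it attains the Bregman distance rate $O(\delta^{2\nu/(\nu+1)})$ under (3) and a variational inequality with exponent $\nu$ and small constant. The damping and the a priori stopping index there depend on $\nu$. Knowledge of $\nu$ is also needed for the Newton–Landweber method of [15], while [17] derives rates from Hölder stability. For the undamped iteration with a Hilbert data space, Jin obtained rates with the discrepancy principle, for linear $F$ under variational source conditions [11] and for nonlinear $F$ under range invariance and the benchmark source condition [12]. Recent accelerated and stochastic variants can be found in [1, 4, 13].

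Rates that do not depend on the size of the outliers were proved by Hohage and Werner [10], see also [16]. They concern global minimizers of an $L^1$ Tikhonov functional and require the measure of the corrupted set to tend to zero. Our purpose is to prove such rates for the Landweber type method of [14], to admit corrupted sets of fixed measure, and to remove the source condition from the parameter choice. Residual quantiles have been used in iterations for corrupted finite linear systems [6], and cellwise medians in robust regression [2].

We first fix notation. Let $X$ be reflexive, $q\ge2$, $q^*=q/(q-1)$, and let $R:X\to(-\infty,\infty]$ be convex and lower semicontinuous, with $R(x^\dagger)<\infty$ and
$$R(\tilde x)-R(x)-\langle\xi,\tilde x-x\rangle\ge\|\tilde x-x\|^q\qquad\text{for all }\tilde x,x\in X,\ \xi\in\partial R(x). \tag{4}$$
Any positive constant on the right can be made equal to one by scaling $R$. For $\xi\in X^*$ let $x(\xi)$ be the unique minimizer of $R-\langle\xi,\cdot\rangle$. We measure the error by the Bregman distance
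$$D(\xi)=R(x^\dagger)-R(x(\xi))-\langle\xi,x^\dagger-x(\xi)\rangle=\max_{x\in X}\{R(x^\dagger)-R(x)-\langle\xi,x^\dagger-x\rangle\}, \tag{5}$$
which dominates $\|x(\xi)-x^\dagger\|^q$. The initial guess is $x_0=x(0)$, and $D_0=D(0)=R(x^\dagger)-\min R$. For $g\in X^*$ and $\alpha\in[0,1]$ we have
$$D(\xi-g)\le D(\xi)-\langle g,x(\xi)-x^\dagger\rangle+\|g\|^{q^*}, \tag{6}$$
$$D((1-\alpha)\xi)\le(1-\alpha)D(\xi)+\alpha\big[R(x^\dagger)-R\big(x((1-\alpha)\xi)\big)\big]. \tag{7}$$
Indeed, by (4) the expression in braces in (5) is at most $D(\xi)-\|x-x(\xi)\|^q$. Adding $\langle g,x^\dagger-x\rangle$ and using $\|g\|t\le t^q+\|g\|^{q^*}$ gives (6). For (7), insert $x=x((1-\alpha)\xi)$ in the braces and multiply by $1-\alpha$. This treatment of the damping, and the weighted summation used below, come from Nesterov's dual averaging [19].

Let $j_q$ be any selection of the duality mapping of $Y$, so that $\langle j_q(z),z\rangle=\|z\|^q$ and $\|j_q(z)\|=\|z\|^{q-1}$. The iteration is
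$$\xi_0=0,\qquad x_n=x(\xi_n),\qquad \xi_{n+1}=(1-\alpha_{n+1})\big(\xi_n-\mu F'(x_n)^*j_q(z(x_n))\big). \tag{8}$$
Here $z(x)\in Y$ is an approximation of $F(x)-y$ computed from the data. If $R$ is a multiple of $\|x-x_0\|^q$ and $z(x)=F(x)-y^\delta$, then (8) is iteration (9) of [14] with $p=q$ and step sizes proportional to $1-\alpha_{n+1}$.

We call $\xi$ and $x(\xi)$ *admissible* if $D(\xi)\le2D_0$. Admissible points are assumed to lie in $\mathcal D(F)$. Conditions (9) and (13)–(15) below are imposed for all admissible $\xi$, with $x=x(\xi)$ and $D=D(\xi)$.

The source condition is
$$R(x^\dagger)-R(x)\le\tfrac14D+\varphi(\|F(x)-y\|), \tag{9}$$
where $\varphi$ is continuous, concave and nondecreasing on $[0,\infty)$ and vanishes exactly at $0$. It is implied by the usual variational source condition, as in [10, Assumption 3]. Following Grasmair [5], we express the approximation error through a conjugate of $\varphi$,
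$$\psi(\alpha)=\sup_{t\ge0}\{\varphi(Lt)-t^q/\alpha\}\quad(\alpha>0),\qquad\psi(0)=0, \tag{10}$$
with $L>0$ from (13) below.

*Remark 1.* The function $\varphi$ is subadditive, and $\varphi(ct)\le c\varphi(t)$ for $c\ge1$. The function $\psi$ is nondecreasing, and
$$\psi(c\alpha)\le c\,\psi(\alpha)\ \text{ for }c\ge1,\qquad \psi(\alpha)\le\varphi(t_0)\ \text{ if }t_0>0,\ \alpha L^q\varphi(t_0)\le t_0^q. \tag{11}$$
For the first bound substitute $ct$ for $t$ in (10) and use $q\ge2$. For the second put $u=Lt/t_0$ and note that $\varphi(Lt)-t^q/\alpha\le\varphi(t_0)(\max\{1,u\}-u^q)$. Consequently $\psi(\alpha)\to0$ as $\alpha\to0$, and
$$\psi(\alpha)\le(bL^\kappa)^{\frac q{q-\kappa}}\alpha^{\frac\kappa{q-\kappa}}\qquad\text{if }\varphi(t)=bt^\kappa,\ 0<\kappa\le1. \tag{12}$$

On the forward operator we assume that there are bounded linear operators $F'(x):X\to Y$ with
$$\|F'(x)\|\le L,\qquad\|F(x)-y\|\le L\|x-x^\dagger\|, \tag{13}$$
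$$\|F(x)-y-F'(x)(x-x^\dagger)\|\le\eta\|F(x)-y\|+KD^\gamma, \tag{14}$$
where $\eta,K\ge0$ and $\gamma>1/q$. For $K=0$ this is the tangential cone condition [7] at $x^\dagger$. The last term accommodates Lipschitz derivatives and the degrees of nonlinearity of [8].

The computed residual has to satisfy
$$\|z(x)-(F(x)-y)\|\le\delta+\omega\|F(x)-y\|+\sigma\|x-x^\dagger\| \tag{15}$$
with $\delta,\omega,\sigma\ge0$. Under (3) one takes $z(x)=F(x)-y^\delta$ and $\omega=\sigma=0$. The other two terms will absorb the outliers. They are modelled on the estimate of the $L^1$ data misfit in [10, Proposition 3.3].

We require $\eta+2\omega<1$ and fix $\tau>1$ such that
$$\lambda:=\frac{1-\eta-2\omega-(1+\eta)/\tau}{1-\omega}>0. \tag{16}$$
The parameters in (8) are
$$\alpha_n=\frac4{n+4},\qquad\mu=\frac{(\lambda/4)^{q-1}}{L^q}. \tag{17}$$
To define the stopping index, put
$$s_k=\|z(x_k)\|,\quad W_k=\frac{(k+1)(k+2)}2,\quad \bar s_n=\Big(\frac{\sum_{k\le n}W_ks_k^q}{\sum_{k\le n}W_k}\Big)^{1/q},\quad\alpha_\sigma=\Big(\frac{12\sigma}L\Big)^q,$$
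and, with $\min\emptyset=\infty$,
$$n_*=\min\{n\ge0:\ \bar s_n\le\tau\delta\ \text{ or }\ \alpha_n<\alpha_\sigma\}. \tag{18}$$
We abbreviate $D_n=D(\xi_n)$ and $C_1=2\cdot10^4\lambda^{-2}$. Numerical constants have not been optimized.

**Theorem 1.** *Assume (4), (9) and (13)–(16). If $K>0$, assume in addition that*
$$(6K/L)^q\,\min\{2D_0,\,C_1\psi(\alpha)\}^{\gamma q-1}\le\alpha\qquad\text{for all }\alpha\in(0,1]. \tag{19}$$
*Then the iteration (8), (17) is well defined up to the index (18), and for every finite $n\le n_*$,*
$$D_n\le\min\{2D_0,\ C_1\psi(\alpha_n)\}. \tag{20}$$
*Whenever $n_*$ is finite,*
$$\|x_{n_*}-x^\dagger\|^q\le D_{n_*}\le10\,\tau\,\varphi(\delta)+C_1\psi(\alpha_\sigma). \tag{21}$$
*This is the case if $\delta+\sigma>0$, since*
$$n_*\le C_1\Big(\frac{4L}\lambda\Big)^q\frac{\varphi(\delta)}{\delta^q}\ \text{ if }\delta>0,\qquad n_*\le\frac4{\alpha_\sigma}\ \text{ if }\sigma>0. \tag{22}$$

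*Remark 2.* The method uses $L,\eta,\omega,\delta,\sigma$, but not $\varphi$, $K$ or $\gamma$. For $K=0$ there is no smallness condition on $\varphi$. For $\omega=0$, (16) is the familiar requirement $\tau>(1+\eta)/(1-\eta)$. The proof needs both the damping and the averaging in (18), so it makes no assertion about the undamped iteration or the ordinary discrepancy principle.

*Proof.* We prove (20) by induction. Let $n\le n_*$ be finite and suppose that (20) holds for all $k<n$; for $n=0$ nothing is assumed. Put
$$e_k=\|F(x_k)-y\|,\quad A_k=F'(x_k),\quad\xi_{k+1/2}=\xi_k-\mu A_k^*j_q(z(x_k)),\quad\Lambda=\Big(\frac\lambda{4L}\Big)^q.$$
Then $\Lambda=\mu\lambda/4=(\mu L)^{q^*}$. Also $\lambda\le1$, $\omega<\frac12$ and $\frac{1+\eta}{1-\omega}\le2$. At an admissible iterate, (15) gives
$$(1-\omega)e_k\le s_k+\delta+\sigma D_k^{1/q}. \tag{23}$$

We begin with the gradient step for $k<n$. Let $b_k=2\sigma D_k^{1/q}+KD_k^\gamma$ and $\chi=\frac{1+\eta}{(1-\omega)\tau}$. By (14), (15) and (23),
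$$\|z(x_k)-A_k(x_k-x^\dagger)\|\le\frac{\eta+\omega}{1-\omega}s_k+\chi\tau\delta+b_k=(1-\lambda-\chi)s_k+\chi\tau\delta+b_k.$$
Young's inequality yields $s_k^{q-1}\tau\delta\le s_k^q+N_k$, where $N_k=((\tau\delta)^q-s_k^q)/q$. Hence
$$\langle j_q(z(x_k)),A_k(x_k-x^\dagger)\rangle\ge\lambda s_k^q-s_k^{q-1}b_k-\chi N_k.$$
Distinguishing whether or not $b_k\le\lambda s_k/4$, we find $\mu s_k^{q-1}b_k\le\Lambda s_k^q+(b_k/L)^q$. Since $k<n_*$, we have $\alpha_\sigma\le\alpha_k$. Together with (19) and the induction hypothesis, this gives
$$(b_k/L)^q\le\tfrac12\big[(4\sigma/L)^q+(2K/L)^qD_k^{\gamma q-1}\big]D_k\le3^{-q}\alpha_kD_k\le\tfrac18\alpha_kD_k.$$
With $G_k=(1+\alpha_k/8)D_k$, inequality (6) therefore implies
$$D(\xi_{k+1/2})\le G_k-2\Lambda s_k^q+\mu\chi N_k\qquad(k<n). \tag{24}$$

Next we consider the damping. Let $H_k=R(x^\dagger)-R(x_k)-\frac38D_k$. For $1\le k\le n$, (7) gives
$$(1-\tfrac12\alpha_k)G_k\le(1-\tfrac38\alpha_k)D_k\le(1-\alpha_k)D(\xi_{k-1/2})+\alpha_kH_k.$$
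Multiplication by $(k+1)(k+4)/2$ turns this into
$$W_kG_k\le W_{k-1}D(\xi_{k-1/2})+2(k+1)H_k.$$
For $k=0$ we have $W_0G_0=\frac98D_0\le2H_0$. We insert (24) and sum. If $n\ge1$, then $\bar s_{n-1}>\tau\delta$, and so $\sum_{k<n}W_kN_k\le0$. We obtain
$$W_nD_n+2\Lambda\sum_{k<n}W_ks_k^q\le2\sum_{k\le n}(k+1)H_k. \tag{25}$$
Since $H_k\le D_0$ and $\sum_{k\le n}(k+1)=W_n$, it follows that $D_n\le2D_0$. Thus $\xi_n$ is admissible, and the assumptions can be used at $x_n$ as well.

We now bound the right side of (25) by means of the source condition. By (10),
$$\varphi(2\sigma D_k^{1/q})\le\psi(\alpha_\sigma)+6^{-q}D_k.$$
Hence (9), (23) and subadditivity give
$$H_k\le\varphi(e_k)-\tfrac18D_k\le\varphi(2s_k+2\delta)+\psi(\alpha_\sigma)\qquad(k\le n).$$
Let $m\le n$. We have $\sum_{k\le m}W_k=(m+3)W_m/3$ and $(k+1)^2\le2W_k$. The Cauchy–Schwarz inequality and $q\ge2$ thus imply
$$\sum_{k\le m}(k+1)s_k\le\Big(2(m+1)\frac{(m+3)W_m}3\Big)^{1/2}\bar s_m\le\sqrt2\,W_m\bar s_m.$$
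By Jensen's inequality,
$$\sum_{k\le m}(k+1)H_k\le W_m\big[\varphi(3\bar s_m+2\delta)+\psi(\alpha_\sigma)\big]\qquad(m\le n). \tag{26}$$
The last summand in (25) has a second bound. From (13), (10), (11) and $8/(n+2)\le4\alpha_n$ we get
$$2(n+1)H_n\le2(n+1)\varphi(LD_n^{1/q})\le2(n+1)\psi\big(\tfrac8{n+2}\big)+\tfrac12W_nD_n\le8W_n\psi(\alpha_n)+\tfrac12W_nD_n.$$
For $n=0$, this and (25) give $D_0\le16\psi(\alpha_0)$, which proves (20).

For $n\ge1$ we also use (26) with $m=n-1$. Here $\delta\le\bar s_{n-1}$, $\alpha_\sigma\le\alpha_{n-1}\le\frac54\alpha_n$ and $\sum_{k<n}W_k=nW_n/3$. With $t=\lambda\bar s_{n-1}/(4L)$, division of (25) by $W_n$ gives
$$\tfrac12D_n+\tfrac23nt^q\le2\varphi(5\bar s_{n-1})+11\psi(\alpha_n).$$
By (10), (11) and $120/n\le150\alpha_n$,
$$2\varphi(5\bar s_{n-1})\le\frac{40}\lambda\varphi(Lt)\le\frac{40}\lambda\psi\Big(\frac{120}{\lambda n}\Big)+\frac{nt^q}3\le\frac{6000}{\lambda^2}\psi(\alpha_n)+\frac{nt^q}3.$$
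Therefore
$$D_n+n\Lambda\bar s_{n-1}^{\,q}\le C_1\psi(\alpha_n), \tag{27}$$
and the induction is complete.

Suppose that $n_*$ is finite. If $\alpha_{n_*}<\alpha_\sigma$, then (21) follows from (20). Otherwise $\bar s_{n_*}\le\tau\delta$, and (25), (26) with $m=n=n_*$ give $D_{n_*}\le2\varphi(5\tau\delta)+2\psi(\alpha_\sigma)$. This also implies (21).

Finally, let $1\le n\le n_*$ be finite. The inequality $\alpha_{n-1}\ge\alpha_\sigma$ gives the second bound in (22). For $\delta>0$ put $M=L^q\varphi(\delta)/\delta^q$. If $\alpha_nM>1$, then $n<4M$. Otherwise $\psi(\alpha_n)\le\varphi(\delta)$ by (11), and (27) yields $n\Lambda\delta^q\le C_1\varphi(\delta)$. The first bound in (22) follows in both cases. ∎

We next apply the theorem in the setting of [14]. Let $X$ be smooth and $q$-convex, and let $R$ be a multiple of $\|x-x_0\|^q$ satisfying (4). Then $D$ is a function of $x$. Let $F$ be Gateaux differentiable with $\|F'\|\le L$ on $\{D\le\rho^2\}\subseteq\mathcal D(F)$. With $A=F'(x^\dagger)$ and $v=x-x^\dagger$, assume that on this set
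$$|\langle R'(x^\dagger),v\rangle|\le\beta D^{\frac{1-\nu}2}\|Av\|^\nu, \tag{28}$$
$$\max\big\{\|(F'(x)-A)v\|,\ \|F(x)-y-Av\|\big\}\le K_0\|Av\|^{c_1}D^{c_2}. \tag{29}$$
Up to scaling, these are (11), (13) and the Taylor estimate (17) of [14].

**Corollary 1.** *In this setting let $\nu\in(0,1]$, $\kappa=\frac{2\nu}{\nu+1}$, $c_1\in[0,1]$, $c_1+\kappa c_2\ge1$ and $2D_0\le\rho^2$. Suppose that either*

- *$c_1=1$ and $k_0:=K_0(2D_0)^{c_2}<\frac13$, in which case we take $\eta\in[\frac{2k_0}{1-k_0},1)$, or*
- *$c_1<1$ and $\beta^{2/(1+\nu)}D_0^{\gamma\kappa-1}$ is sufficiently small, where $\gamma=\frac{c_2}{1-c_1}$, in which case we take $\eta=\frac12$.*

*Under (3), the method (8), (16)–(18) with $z(x)=F(x)-y^\delta$ and $\omega=\sigma=0$ satisfies*
$$D_{n_*}=O(\delta^{\kappa}),\qquad n_*=O(\delta^{\kappa-q}).$$
*For $\delta=0$ it either stops at $x^\dagger$ or satisfies $D_n=O(n^{-\kappa/(q-\kappa)})$.*

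*Proof.* For the convex function $g(t)=R(x^\dagger+tv)$, the quantity $g(0)-g(t)+tg'(t)$ is nondecreasing in $t\ge0$. So $\{D\le\rho^2\}$ is star-shaped about $x^\dagger$, and (13) follows from the mean value inequality.

Let $x$ be admissible, $a=\|Av\|$ and $e=\|F(x)-y\|$. Convexity, (28) and Young's inequality give
$$R(x^\dagger)-R(x)\le\tfrac18D+C\beta^{2/(1+\nu)}a^\kappa.$$
If $c_1=1$, then $a\le e/(1-k_0)$. Thus (14) holds with $K=0$, and (9) holds with $\varphi(t)=bt^\kappa$, $b=C\beta^{2/(1+\nu)}$.

If $c_1<1$, Young's inequality bounds the right side of (29) by $a/5+K'D^\gamma$. Hence $a\le\frac54(e+K'D^\gamma)$, and (14) holds with $\eta=\frac12$, $K=\frac52K'$. Since $\gamma\kappa\ge1$, we have $a^\kappa\le C(e^\kappa+D_0^{\gamma\kappa-1}D)$. The smallness assumption thus gives (9) with $\varphi$ of the same form. Moreover $\gamma q-1=\frac{q-\kappa}\kappa+\frac q\kappa(\gamma\kappa-1)$. By (12), the left side of (19) is therefore at most $C\alpha\,(bD_0^{\gamma\kappa-1})^{q/\kappa}$, so (19) holds too. Now apply Theorem 1 and (12). ∎

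Thus the rate of [14] is attained without knowing $\nu$. Smallness of $\beta$ is needed only if $c_1<1$ and $c_1+\kappa c_2=1$. The sequences $\alpha_n\sim n^{-\theta}$ proposed in [14] lead to order $\delta^{-(p-\kappa)/\theta}$ steps, where $p\ge q$ and $\theta\le1$ is limited by a smallness condition. Corollary 1 achieves the count corresponding to $p=q$ and $\theta=1$.

*Remark 3.* For $K=0$ the same method converges without a source condition, a case not covered in [14]. Assume (4) and (13)–(16), let $F$ be weakly sequentially closed, and let $x^\dagger$ minimize $R$ among the solutions of (2). Then (9) holds for some $\varphi$, in accordance with Flemming's existence result [3].

To see this, let $\varphi_0(t)$ be the supremum of $(R(x^\dagger)-R(x))_+$ over admissible $x$ with $\|F(x)-y\|\le t$, where $\sup\emptyset=0$. Then $\varphi_0\le D_0$. Admissible points form a bounded set, so weak compactness and lower semicontinuity give $\varphi_0(t)\to0$ as $t\to0$. Thus $\varphi(t)=t+\inf_{a>0}\{\varphi_0(a)+D_0t/a\}$ is a concave majorant of $\varphi_0$ with the required properties. By (21), $x_{n_*}\to x^\dagger$ as $0<\delta+\sigma\to0$.

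We now turn to outliers. Let $\Omega=(0,1)^d$ and $Y=L^r(\Omega)$, $1\le r<\infty$. Assume that for admissible $x$,
$$\|F(x)-y\|_{W^{l,p}(\Omega)}\le L_1\|x-x^\dagger\|,\qquad l\in\mathbb N,\quad p\in[1,\infty),\quad l>d/p. \tag{30}$$
The data are $y^{\rm obs}=y+\zeta$, where $\zeta:\Omega\to\mathbb R$ is measurable but need not be integrable. Divide $\Omega$ into cubic cells $Q$ of side $h$, $1/h\in\mathbb N$. Our noise model requires an unknown measurable set $P$ with
$$|P\cap Q|\le\vartheta|Q|\ \text{ for all cells }Q,\qquad\|\zeta\|_{L^r(\Omega\setminus P)}\le\varepsilon, \tag{31}$$
where $\vartheta<\frac12$ is fixed. The model of [10] is
$$|P|\le m,\qquad\|\zeta\|_{L^1(\Omega\setminus P)}\le\varepsilon. \tag{32}$$
Neither model restricts $\zeta$ on $P$.

We use one filter for each model. On each cell, $M_hv$ is the median of $v$, taken as the midpoint of the interval of medians. The function $T_mv$ is $v$ clipped to $[-t,t]$, where $t\ge0$ is minimal with $|\{|v|>t\}|\le2m$.

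**Corollary 2.** *Let the assumptions of Theorem 1 other than (15) hold with a fixed $\omega>0$, and assume (30). There is a constant $C$, depending only on $d,l,p,\omega,L_1$, for which the following holds.*

*(a) Let $p=r$ and assume (31). Take $z(x)=M_h(F(x)-y^{\rm obs})$, $\delta=(\frac12-\vartheta)^{-1/r}\varepsilon$ and $\sigma=Ch^l$. Then (15) holds, and*
$$D_{n_*}=O\big(\varphi(\varepsilon)+\psi(h^{lq})\big).$$

*(b) Let $r=1$ and assume (32) with $m>0$ sufficiently small. Take $z(x)=T_m(F(x)-y^{\rm obs})$, $\delta=4\varepsilon$ and $\sigma=Cm^{l/d+1-1/p}$. Then (15) holds, and*
$$D_{n_*}=O\big(\varphi(\varepsilon)+\psi(m^{q(l/d+1-1/p)})\big).$$

*Proof.* By (21) and (11) it suffices to verify (15). Write $w=F(x)-y$, so that $F(x)-y^{\rm obs}=w-\zeta$.

(a) The median is monotone and odd, and it commutes with the addition of constants. Hence on each cell
$$|M_h(w-\zeta)-w|\le|M_h\zeta|+\operatorname{osc}_Qw.$$
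We have $|\zeta|\ge|M_h\zeta|$ on at least half of $Q$, and therefore on a subset of $Q\setminus P$ of measure at least $(\frac12-\vartheta)|Q|$. This gives $\|M_h\zeta\|_{L^r}\le\delta$.

The Sobolev and Poincaré inequalities on the unit cube yield, after scaling,
$$|Q|^{1/r}\operatorname{osc}_Qw\le C\sum_{j=1}^lh^j|w|_{W^{j,r}(Q)}.$$
We sum over the cells and use $\|w\|_{W^{j,r}}\le C\|w\|_{L^r}^{1-j/l}\|w\|_{W^{l,r}}^{j/l}$ on $\Omega$. As there is no term with $j=0$, Young's inequality gives
$$\|M_h(w-\zeta)-w\|_{L^r}\le\delta+\omega\|w\|_{L^r}+Ch^l\|w\|_{W^{l,r}}.$$
Now (30) implies (15).

(b) By Chebyshev's inequality, the clipping level of $w-\zeta$ satisfies $t\le\|w\|_\infty+\varepsilon/m$. The set $P\cup\{|w-\zeta|>t\}$ has measure at most $3m$. On this set $|T_m(w-\zeta)-w|\le t+\|w\|_\infty$, and elsewhere $|T_m(w-\zeta)-w|=|\zeta|$. Hence
$$\|T_m(w-\zeta)-w\|_{L^1}\le4\varepsilon+6m\|w\|_\infty.$$
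By [10, Lemma 3.2], there is $C'$ such that
$$\|w\|_\infty\le C'\big(H^{-d}\|w\|_{L^1}+H^{l-d/p}\|w\|_{W^{l,p}}\big)$$
for all sufficiently small $H>0$. Choose $H^d=6C'm/\omega$ and use (30). ∎

For $q=2$ and $\varphi(t)=bt^\kappa$, part (b) gives the Tikhonov rate of [10, Corollary 4.2]. It requires (14), but neither a global minimizer nor knowledge of $\kappa$. In part (a) the error tends to zero with $\varepsilon$ and $h$ even if $|P|=\vartheta$ throughout.

We return to the model problem (1), with $0\ne f\in L^2(\Omega)$, $X=Y=L^2(\Omega)$ and $F(c)=u$. Given $0\le c_0\in L^2(\Omega)$, let $R(c)=\|c-c_0\|^2$ for $c\ge0$ and $R(c)=\infty$ otherwise. Then $q=2$ and $x(\xi)=\max\{0,c_0+\xi/2\}$. Let $C_0$ be the norm of the inverse Dirichlet Laplacian from $L^2$ to $L^\infty$. For $0<s\le2$ and $E>0$, let $\mathcal C$ be the set of all $c^\dagger\ge0$ with
$$\|c^\dagger-c_0\|\le\frac1{6C_0},\qquad c^\dagger-c_0=F(c^\dagger)\,g\ \text{ for some }g\text{ with }\|(-\Delta)^{s/2}g\|\le E.$$

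**Corollary 3.** *Assume (31) with $r=2$. Use the method of Corollary 2(a) with $l=2$, $\eta=\frac14$, $\omega=\frac18$, $\tau=5$ and $L=C_0^2\|f\|$. It does not depend on $s$ or $E$, and uniformly for $c^\dagger\in\mathcal C$,*
$$\|c_{n_*}-c^\dagger\|=O\big(\varepsilon^{\frac s{s+2}}+h^s\big),\qquad n_*=O\big(\min\{\varepsilon^{-\frac4{s+2}},h^{-4}\}\big). \tag{33}$$
*If $f=c_0=1$ and $\vartheta>0$, no reconstruction method has a worst-case error of smaller order over $\mathcal C$ and the noise (31) as $\varepsilon,h\to0$.*

*Proof.* Let $A(c)=-\Delta+c$ with Dirichlet conditions, $c\ge0$. The maximum principle gives $|A(c)^{-1}g|\le(-\Delta)^{-1}|g|$. So $A(c)^{-1}$ has norm at most $C_0$ from $L^2$ to $L^\infty$ and, by symmetry, from $L^1$ to $L^2$. Since $\Omega$ is convex, it also maps $L^2$ to $H^2$, with norm at most $C(1+\|c\|)$.

Put $v=c-c^\dagger$, $u^\dagger=F(c^\dagger)$ and $w=F(c)-u^\dagger$. With $F'(c)v=-A(c)^{-1}(vF(c))$ we have, as in [7],
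$$w=-A(c)^{-1}(vu^\dagger),\qquad w-F'(c)v=A(c)^{-1}(vw).$$
Admissible $c$ satisfy $C_0\|v\|\le\sqrt2/6<\frac14$. This proves (13), (14) with $K=0$, and (30) with $l=p=2$.

For $t>0$, let $g_t$ be the spectral projection of $g$ onto the eigenvalues of $-\Delta$ not exceeding $t^{-2}$. Then $\|g-g_t\|\le Et^s$ and $\|A(c)g_t\|\le(1+C_0\|c\|)Et^{s-2}$. Therefore
$$R(c^\dagger)-R(c)\le-2\int g\,u^\dagger v=-2\int(g-g_t)u^\dagger v+2\int w\,A(c)g_t\le\tfrac14\|v\|^2+C\big(t^{2s}+t^{s-2}\|w\|\big).$$
Minimizing over $t$ gives (9) with $\varphi(t)=Ct^{2s/(s+2)}$. Then $\psi(\alpha)=O(\alpha^{s/2})$ by (12), and (33) follows from Corollary 2(a) and (22).

For the lower bound, note that $u_0=F(c_0)$ is smooth and positive in $\Omega$. Fix $0\ne B\in C_c^\infty((0,1)^d)$ with $|\operatorname{supp}B|\le\vartheta$. For $1/H\in\mathbb N$, $H\le\frac18$, and small $a>0$, put
$$b=aH^{s+2}\sum_QB\Big(\frac{\cdot-x_Q}H\Big),\qquad\tilde u=u_0+b,\qquad\tilde c=c_0+\frac{\Delta b-b}{\tilde u}.$$
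The sum runs over the grid cells $Q=x_Q+(0,H)^d$ contained in $[\frac14,\frac34]^d$. Then $\tilde c\ge0$, $F(\tilde c)=\tilde u$ and $\|\tilde c-c_0\|\asymp aH^s$.

The function $g=(\Delta b-b)/\tilde u^2$ is smooth and compactly supported, with $\|g\|\le CaH^s$ and $\|\Delta g\|\le CaH^{s-2}$. Interpolation gives $\|(-\Delta)^{s/2}g\|\le Ca$. So for a small $a$ independent of $H$, both $c_0$ and $\tilde c$ belong to $\mathcal C$.

The data $u_0$ are exact for $c_0$. They satisfy (31) for $\tilde c$ if $H=h$, with $P=\operatorname{supp}b$. For $\varepsilon>0$ they also do so for a suitable $H\asymp\varepsilon^{1/(s+2)}$, with $P=\emptyset$. In either case, every method has error at least $\frac12\|\tilde c-c_0\|$ for one of the two coefficients. ∎

The restriction $\vartheta<\frac12$ is necessary. For $\vartheta=\frac12$ the data may agree with $F(c_0)$ on one half of each cell and with $F(\tilde c)$, for a fixed $\tilde c\ne c_0$, on the other half.

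*Remark 4.* The decay in (20) is sharp in the worst case, for every $q$ and $\varphi$. We use the coordinate counting argument of Nemirovsky and Yudin [18]. Let $F$ be the embedding of $X=\ell^q$ into the null sequences with the maximum norm, so that $L=1$ and $\eta=K=0$. Let $R(x)=a\|x\|^q$, with $a\ge1$ large enough for (4), and let the data be exact.

Given $n\ge1$, choose $t>0$ with $\varphi(t)=2nqa\,t^q$. Let $x^\dagger$ have $2n$ entries equal to $t$ and all others zero. With $e=\|x-x^\dagger\|_\infty$,
$$R(x^\dagger)-R(x)\le\min\{R(x^\dagger),\langle R'(x^\dagger),x^\dagger-x\rangle\}\le\varphi(t)\min\{1,e/t\}\le\varphi(e),$$
so (9) holds. The duality mapping of $Y$ has a selection whose values have at most one nonzero entry. For this selection, let $\xi_n$ be any linear combination of $j_q(F(x_k)-y)$, $k<n$. Then $x(\xi_n)$ has at most $n$ nonzero entries. Since (11) gives $\psi(\alpha_n)\le8qa\,\varphi(t)$, we get
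$$\|x(\xi_n)-x^\dagger\|^q\ge nt^q=\frac{\varphi(t)}{2qa}\ge\frac{\psi(\alpha_n)}{(4qa)^2}.$$
Hence no other damping, step size or momentum rule improves the order of (20) on the whole class covered by Theorem 1. For $\varphi(t)=bt^\kappa$, which includes the benchmark case $\kappa=1$ of [9], such methods need order $\delta^{\kappa-q}$ steps in the worst case to reach an error $O(\delta^\kappa)$. This matches (22).
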